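# The Finite-Horizon Gittins Index Strategy Can Be Beaten on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that the finite-horizon Gittins index strategy with a flat prior is inadmissible for Gaussian bandits. For any number of arms $d\ge2$ and every large horizon $n$, another strategy has strictly smaller frequentist regret whenever the means are not all equal, and the saving reaches order $\sqrt n$. With two arms and a gap of order $n^{-1/2}$ this is a constant fraction of the regret. The proof uses a bound on the index showing that it explores too little near the horizon. I also show that the flat prior is not at fault: the Bayesian strategy for that prior, with suitable tie-breaking, is admissible whenever $n\ge 2d-1$.

## 1. Introduction

A bandit strategy is usually judged by one summary of its regret, such as the growth rate or the average under a prior. When the regrets of two good strategies are plotted against the gap between the arms, the curves tend to cross, and each seems to have chosen its own trade-off. This article asks whether that is true of the finite-horizon Gittins strategy. Can its regret be reduced somewhere without being increased anywhere?

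There are $d$ arms with unknown means $\mu\in\mathbb R^d$. The $s$th play of arm $i$ returns $X_{i,s}\sim\mathcal N(\mu_i,1)$. The rewards are independent, and strategies are always compared on the same table of rewards. Let $\hat\mu_{i,s}$ be the average of $X_{i,1},\dots,X_{i,s}$, let $T_i(t)$ count the plays of arm $i$ after round $t$, and let $\Delta_i=\max_j\mu_j-\mu_i$. A possibly randomised strategy $\pi$ has regret
$$R^\pi_\mu(n)=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$
It is *admissible* if no strategy has regret at most as large for all $\mu$ and smaller for some $\mu$.

The Gittins strategy with a flat prior plays each arm once. Afterwards it maximises $\hat\mu_{i,T_i}+b(T_i,m)$, where $m$ counts the remaining rounds including the current one and
$$b(T,m)=\sup_{1\le\tau\le m}\frac{\mathbb E[\theta\tau]}{\mathbb E[\tau]},\qquad \theta\sim\mathcal N(0,1/T).$$
The supremum is over stopping times for a sequence of conditionally independent $\mathcal N(\theta,1)$ observations.

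The index goes back to Bradt et al. (1956) and Gittins (1979). Niño-Mora (2011) and Kaufmann (2018) treat the strategy as a substitute for the intractable Bayesian one. Lattimore (2016) proved that its regret is $O(\sum_{i:\Delta_i>0}(\log(n)/\Delta_i+\Delta_i))$. In his experiments it outperforms UCB and Thompson sampling, and with two arms it closely tracks the Bayesian strategy.

It is known not to be exactly Bayesian optimal (Berry and Fristedt, 1985; Lattimore, 2016). That gives only an improvement on average, and in bandits a gain on some instances can be very costly on others (Lattimore, 2015). The nearest results I know on admissibility concern uniform sampling for best-arm identification, at the level of error exponents (Imbens et al., 2025), and sample sizes in test-and-roll experiments (Kawato and Sakaguchi, 2026). I have not seen the question raised for the finite-horizon index.

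**Contribution 1** (Sections 2 and 3). The bound $b(T,m)\le\sqrt{m/2}/T$, and from it a two-armed strategy $\pi$ that satisfies
$$R^\pi_\mu(n)\le R^{\rm Gittins}_\mu(n)-c\,n^{3/2}\Delta^2e^{-n\Delta^2}\qquad\text{for all }\mu, \tag{1}$$
where $\Delta=\mu_1-\mu_2$ and $c>0$ is universal. When $|\Delta|=z/\sqrt n$ this saves at least a fraction $cze^{-z^2}$ of the regret.

**Contribution 2** (Section 4). For every $d$ and all large $n$, a strategy that is strictly better than the Gittins strategy at every non-constant $\mu$, and whose largest saving is at least $c\sqrt{n-d}$.

**Contribution 3** (Appendix A). A flat prior gives an inadmissible estimator in three or more dimensions (Stein, 1956), so one might suspect the prior. I rule this out by showing that the flat-prior Bayesian strategy is admissible for every $d$ and $n\ge2d-1$.

## 2. An Upper Bound on the Gittins Index

**Theorem 1.** *The function $b(T,m)$ is non-increasing in $T$, the function $Tb(T,m)$ is non-decreasing in $T$, and $0\le Tb(T,m)\le\sqrt{m/2}$.*

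**Remark on constants.** The positive constants $c$ and $C$ may change from line to line. Each section says what they depend on.

For $1\ll m\ll T$ the continuous-time approximation suggests $Tb(T,m)\approx0.64\sqrt m$ (Chernoff and Ray, 1965; Lai, 1987). What matters below is a rigorous constant smaller than $\sqrt{2/\pi}\approx0.80$.

**Proof.** Let $\nu_j$ be the posterior mean of $\theta$ after $j$ observations. This is a Gaussian random walk from $0$ whose $j$th step has variance $1/((T+j-1)(T+j))$, and
$$\mathbb E[\theta\tau]=\mathbb E[\tau\nu_\tau]=\mathbb E\sum_{j<\tau}\nu_j.$$
Backward induction computes $\sup_\tau\mathbb E\sum_{j<\tau}(\nu_j-\gamma)$ through convex value functions. This value, and hence the index, is therefore non-decreasing in each step variance. The step variances of $\nu$ decrease with $T$ and those of $T\nu$ increase, which gives both monotonicity claims.

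Taking $\tau=1$ shows that $b\ge0$. For the upper bound put $x=T\nu_\tau\sqrt{2/m}$. The steps of $T\nu$ have variance at most one, so optional stopping gives $\mathbb E[x]=0$ and
$$\mathbb E[(1-\tau/m)(1-x)]\le\mathbb E[e^{-\tau/m-x}]\le1.$$
Expanding the left side gives $\mathbb E[\tau x]\le\mathbb E[\tau]$. ∎

I also use the lower bound in Theorem 1 of Lattimore (2016). With $\log_+=\max\{1,\log\}$ and a universal $c$, it states that
$$e^{Tb(T,m)^2/2}\ge c\min\left\{\frac m{\log_+^{3/2}m},\ \frac{m/T}{\log_+^{1/2}(m/T)}\right\}.$$
In particular there is a universal $c_0>0$ such that
$$Tb(T,m)^2\ge\log(c_0m/T)\qquad\text{for }T\le m. \tag{2}$$

## 3. Improving the Gittins Strategy with Two Arms

**Theorem 2.** *There are universal constants $c>0$ and $n_0$ such that for $d=2$ and $n\ge n_0$ some strategy $\pi$ satisfies (1).*

The strategy mixes two changes. One explores more in the last $\varepsilon n$ rounds, which helps unless the gap is large. The other occasionally stops exploring early, which helps only if the gap is large. For small $\varepsilon$ the two ranges overlap, and each change can pay for the losses of the other.

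Constants in this section do not depend on $n$, $\Delta$ or $\varepsilon$. For $t\ge2$ write $T_i=T_i(t)$ and define
$$V_t=T_1T_2/t,\qquad S_t=V_t(\hat\mu_{1,T_1}-\hat\mu_{2,T_2}).$$
Let $a_t=1$ if arm 1 is played in round $t+1$, and $a_t=-1$ otherwise. Every strategy in this section plays each arm once, uses the rewards only through $S$, and treats the arms symmetrically. The next lemma is due to Robbins and Siegmund (1974).

**Lemma 3.** *Given $(S_s,a_s)_{s\le t}$, the step $S_{t+1}-S_t$ has law $\mathcal N(\Delta v,v)$. Here $v=V_{t+1}-V_t=T^2/(t(t+1))$, and $T$ is the count of the arm not played.*

**Proof.** Use induction, with the extra claim that the average $y_t$ of all rewards has conditional law $\mathcal N((T_1\mu_1+T_2\mu_2)/t,1/t)$. If arm 1 is played and returns $X$, then $S_{t+1}-S_t=(X-y_t)T_2/(t+1)$. This has the stated law and is uncorrelated with $y_{t+1}$. Arm 2 is symmetric. ∎

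Write $\mathbb P_\Delta$ for the law of this process. Its density with respect to $\mathbb P_0$ at time $t$ is $\exp(\Delta S_t-\Delta^2V_t/2)$. By symmetry I may assume $\Delta=z/\sqrt n>0$, and then
$$R^\pi_\mu(n)=\frac{n\Delta}2-\frac\Delta2\sum_{t=2}^{n-1}\mathbb E_0\Big[a_t\sinh(\Delta S_t)e^{-\Delta^2V_t/2}\Big]. \tag{3}$$
Each expectation is bounded in absolute value by the total variation distance between $\mathbb P_\Delta$ and $\mathbb P_{-\Delta}$. Since $V_t\le n/4$, Pinsker's inequality bounds this distance by $z/2$. Any two of these strategies therefore have regrets within $z^2\sqrt n/2$ of each other.

When $T_1\ge T_2$, the Gittins strategy plays arm 1 if $S_t$ exceeds $\theta_t=V_t(b(T_2,n-t)-b(T_1,n-t))$, and arm 2 if $S_t$ is smaller. Theorem 1 gives
$$0\le\theta_t\le\frac{T_1-T_2}{t}\sqrt{\frac{n-t}2}. \tag{4}$$

Let $m=\lceil\varepsilon n\rceil$, $t_A=\lfloor n/2\rfloor$ and $t_B=n-m$. For small constants $\delta$ and $\eta_0$ define
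$$\begin{aligned}\mathcal A&=\{\delta n\le T_2(t_A)\le2\delta n,\ \ \delta\sqrt n\le S_{t_A}\le2\delta\sqrt n\},\\ \mathcal B&=\{(\tfrac12+\eta_0)n\le T_1(t_B)\le(\tfrac12+2\eta_0)n,\ \ |S_{t_B}|\le\sqrt m\}.\end{aligned}$$
In the next two lemmas $\varepsilon$ is sufficiently small and $n$ is sufficiently large given $\varepsilon$. They are proved in Appendices B and C.

**Lemma 4.** *There is a universal $\delta\in(0,1/100)$ such that:*

1. *$b(T,k)\ge40/\sqrt n$ whenever $T\le3\delta n$ and $k\ge n/4$.*
2. *$\mathbb P_0(\mathcal A)\ge c$.*
3. *$\mathbb P_0(\mathcal B)\ge\varepsilon^C$, where $C$ depends only on $\eta_0\in(0,1/100)$.*

**Lemma 5.** *There is a universal $\eta_0\in(0,1/100)$ with the following property. From every history in $\mathcal B$, some continuation makes $\mathbb E_0\sum_{t=t_B}^{n-1}a_tS_t$ larger by at least $cm^{3/2}$ than the Gittins strategy does.*

**Proof of Theorem 2.** Let $\pi_A$ follow the Gittins strategy, except that on $\mathcal A$ it plays arm 1 for all remaining rounds. Let $\pi_B$ follow the Gittins strategy, except that on $\mathcal B$ it uses the continuation of Lemma 5. Both make the same change with the arms exchanged. Write $G_A$ and $G_B$ for the regret they save.

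*The early change.* Let $U$ count the plays of arm 2 that the Gittins strategy makes after round $t_A$. Then
$$G_A=\Delta\big(\mathbb E_\Delta[\mathbf 1_{\mathcal A}U]-\mathbb E_{-\Delta}[\mathbf 1_{\mathcal A}U]\big).$$
On $\mathcal A$, for the next $\delta n$ rounds we have $T_2\le3\delta n$, $T_1\ge n/4$ and $V_t\ge\delta n/2$. Lemma 4 and Theorem 1 then give $\theta_t\ge18\delta\sqrt n$.

Suppose $z\ge1$ and $0\le j\le\delta^2n/z$. Under $\mathbb P_\Delta$, the increment $S_{t_A+j}-S_{t_A}$ is a drift of at most $\delta^2\sqrt n$ plus a martingale with variance at most $\delta^2n$. So arm 2 is played in round $t_A+j+1$ with probability at least $1/2$, and the conditional mean of $U$ is at least $\delta^2n/(2z)$. Changing measure,
$$G_A\ge\Delta\,\mathbb E_0\big[\mathbf 1_{\mathcal A}e^{-\Delta^2V_{t_A}/2}\big]\Big(\frac{\delta^2n}{2z}e^{\delta z}-n\Big).$$
Since $V_{t_A}\le2\delta n$ on $\mathcal A$, there is a constant $z_0\ge1$ such that
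$$G_A\ge cz^2e^{-\delta z^2}\sqrt n\quad(z\ge z_0),\qquad G_A\ge-z^2\sqrt n/2\quad(\text{all }z). \tag{5}$$

*The late change.* Suppose $\Delta\sqrt m\le1$. From a history in $\mathcal B$ and under either continuation,
$$\mathbb E_0\big|\sinh(\Delta S_t)e^{-\Delta^2(V_t-V_{t_B})/2}-\Delta S_t\big|\le C\Delta^3m^{3/2}.$$
By (3) and Lemma 5,
$$G_B\ge\Delta\,\mathbb E_0\big[\mathbf 1_{\mathcal B}e^{-\Delta^2V_{t_B}/2}\big]\big(c\Delta m^{3/2}-C\Delta^3m^{5/2}\big).$$
On $\mathcal B$ we have $n/5\le V_{t_B}\le n/4$. Thus for any $z$, the $\mathbb P_\Delta$-probability that $\pi_B$ changes anything is at most $e^{z-z^2/10}$. By Lemma 4 there are constants $c_1,C_1$ such that
$$G_B\ge\varepsilon^{C_1}z^2e^{-z^2/8}\sqrt n\quad(z\le c_1/\sqrt\varepsilon),\qquad G_B\ge-ze^{z-z^2/10}\sqrt n\quad(\text{all }z). \tag{6}$$

*The mixture.* Let $\pi$ use $\pi_B$ with probability $1/2$, use $\pi_A$ with probability $p=\varepsilon^{C_1+1}$, and otherwise follow the Gittins strategy. It saves $pG_A+G_B/2$. For small $\varepsilon$, (5) and (6) give three cases.

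- If $z\le z_0$, the gain from $\pi_B$ is at least twice the loss from $\pi_A$, because $p/\varepsilon^{C_1}=\varepsilon$.
- If $z_0\le z\le c_1/\sqrt\varepsilon$, both changes gain.
- If $z\ge c_1/\sqrt\varepsilon$, the gain from $\pi_A$ is at least twice the loss from $\pi_B$. Indeed $e^{z-z^2/10+\delta z^2}\le e^{-c/\varepsilon}$, while $p$ is polynomial in $\varepsilon$.

Fixing such an $\varepsilon$ gives a saving of at least $cz^2e^{-z^2}\sqrt n$ in every case. ∎

## 4. Improving the Gittins Strategy with Any Number of Arms

**Theorem 6.** *There are universal constants $c>0$ and $n_1$ such that, for all $d\ge2$ and $n\ge d+n_1$, some strategy $\pi$ satisfies*
$$R^\pi_\mu(n)<R^{\rm Gittins}_\mu(n)\ \text{ for all non-constant }\mu,\qquad\sup_\mu\big(R^{\rm Gittins}_\mu(n)-R^\pi_\mu(n)\big)\ge c\sqrt{n-d}.$$

The plan is to apply Theorem 2 when two arms lie well above the rest. This requires switching the improvement off below some level, which by itself creates losses. Small changes in the last two rounds will repair them.

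Until the last step of the proof there are two arms and the horizon is $N=n-d+2$. Constants may depend on $N$. Put $\bar b=\sqrt N$, which bounds every bonus, and $Z=\bar b+4$. All strategies are symmetric, so take $\mu=(h,h-\Delta)$ with $\Delta>0$. A strategy $\sigma$ saves regret $\Delta^2g^\sigma$, where
$$g^\sigma(h,\Delta)=\mathbb E\big[T_1^\sigma(N)-T_1^{\rm Gittins}(N)\big]/\Delta.$$

Let $U$ be the difference between the final counts of arm 1 under two symmetric strategies. It has mean zero when $\Delta=0$. The derivative of its mean in $\mu_2$ is $\mathbb E[U\sum_{s\le N}(X_{2,s}-\mu_2)]$. Gaussian tail bounds therefore give
$$|\mathbb E U|/\Delta\le CP\sqrt{\log(e/P)},\qquad P=\sup_{0\le\Delta'\le\Delta}\mathbb P_{(h,h-\Delta')}(U\ne0). \tag{7}$$
In particular $g^\sigma$ is bounded.

For a level $\ell$, let $\sigma_\ell$ follow $\sigma$ until one of its empirical means is below $\ell$. From then on it replays the Gittins strategy on the stored rewards, and always draws the first reward that the replay lacks.

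**Lemma 7.** *If both empirical means of the Gittins strategy are below $\ell$ at time $t$, then $\sigma_\ell$ has the same counts from time $t$ on. If instead the final counts differ, there are $k_1+k_2=N-1$ with $\hat\mu_{i,k_i}\ge\ell-\bar b$ for both arms. Each $k_i$ is at least the count of arm $i$ just before the strategies first disagree.*

**Proof.** Before the replay begins, $\sigma_\ell$ takes no arm beyond the first count at which its mean is below $\ell$. In the first claim the Gittins strategy has reached both of these counts. So it has drawn every reward that $\sigma_\ell$ has drawn by time $t$, and the counts agree.

For the second claim, suppose $\sigma_\ell$ finishes with more plays of arm 1. Write the final Gittins counts as $(k_1,k_2+1)$. Reward $X_{1,k_1+1}$ was drawn before the replay, so $\hat\mu_{1,s}\ge\ell$ for all $s\le k_1$. The Gittins strategy nevertheless drew $X_{2,k_2+1}$, which forces $\hat\mu_{2,k_2}\ge\ell-\bar b$. Each $k_i$ is at least the smaller of the two final counts of arm $i$, which gives the last claim. ∎

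I also need a way to reach given counts. Let $E(k_1,k_2)$ be the event that
$$\hat\mu_{1,s}-\hat\mu_{1,k_1}>2\bar b+4\ \ (s<k_1),\qquad\hat\mu_{2,s}-\hat\mu_{2,k_2}\in(\bar b+1,\bar b+2)\ \ (s<k_2).$$
Its probability is positive and does not depend on $\mu$. Let $u=\hat\mu_{1,k_1}-\hat\mu_{2,k_2}$, and let $y$ be the average of these $k_1+k_2$ rewards. The event, $u$, $y$ and the later rewards are independent. On the event, if $|u|\le1$, the Gittins strategy takes arm 1 to count $k_1$ and then arm 2 to count $k_2$.

**Proof of Theorem 6.** The case $d=2$ is Theorem 2, so let $d\ge3$. Every change below is also made with the arms exchanged.

*Step 1: protection at large gaps.* Let $u_0=b(1,2)/3>0$. On $E(N-3,1)$ with $u\in(u_0,2u_0)$, the Gittins strategy plays arm 2 in round $N-1$. Let $\alpha$ instead play arm 1 in both remaining rounds. I claim that for some $\Delta_*$,
$$g^{\alpha_0}(h,\Delta)\ge e^{-3\Delta^2/5}\qquad(h\ge-Z,\ \Delta\ge\Delta_*). \tag{8}$$

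We have $\Delta g^{\alpha_0}\ge F_+-2F_-$. Here $F_+$ is the probability that the change towards arm 1 is completed, and $F_-$ is the probability that the change towards arm 2 is begun. Requiring $\hat\mu_{1,N-3}\in[h^++1,h^++2]$ and $X_{1,N-2}\ge0$ shows that $F_+\ge e^{-\Delta^2/2-C\Delta}$ for $\Delta\ge1$. For large $\Delta$ there are two cases.

- If $h\le\Delta/2$, the change towards arm 2 needs $y\ge0$, although $y$ has mean at most $-\Delta/3$ and variance $1/(N-2)$. So $F_-\le e^{-\Delta^2}$.
- If $h>\Delta/2$, then for the change towards arm 1 the event $\{y\ge1,\ X_{1,N-2}\ge0\}$ has probability at least $1/4$. Comparing the two densities of $u$ gives $F_-\le4e^{-u_0\Delta}F_+$.

This proves (8). Letting $h\to\infty$ gives the same bound for $g^\alpha$.

*Step 2: switching off.* Let $\pi^{(2)}$ be the strategy of Theorem 2 for horizon $N$. Let $\sigma$ use $\pi^{(2)}$ with probability $1/2$, use $\alpha$ with probability $p$, and otherwise follow the Gittins strategy. By (1) and (8), a small $p>0$ gives $g^\sigma\ge g^{\pi^{(2)}}/4$ for all $\Delta$. Write $g_1=g^{\sigma_0}$.

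The strategy $\pi^{(2)}$ deviates only after a time when both counts are at least 4 and the empirical means are within 1. For $\Delta\ge1$ this has probability at most $N^2e^{-(\Delta-1)^2}$. So by (8), $g_1\ge ce^{-3\Delta^2/5}$ when $h\ge-Z$ and $\Delta$ is large. For bounded $\Delta$, (7) shows that $g_1\to g^\sigma$ uniformly as $h\to\infty$. Hence there is an $h_0>0$ with
$$g_1\ge ce^{-3\Delta^2/5}\qquad(h\ge h_0). \tag{9}$$

To bound the loss below $h_0$, put $V=2(N-3)/(N-1)\in[3/2,2]$. With $\Phi$ the standard Gaussian distribution function, define
$$\Phi_k=\Phi\Big(\sqrt{N-1}\,\Big(h+Z-\frac{k\Delta}{N-1}\Big)\Big),\qquad f(h,\Delta)=e^{-\Delta-V\Delta^2/2}\,\Phi_2.$$
I claim that
$$g_1\ge-Cf\qquad(h\le h_0). \tag{10}$$
For $-Z\le h\le h_0$ this holds because $g_1$ is bounded, and is positive for large $\Delta$. For $h\le-Z$ let
$$\Lambda(s)=\exp\big(-\tfrac{N-3}2(s-h)^2-(s-h+\Delta)^2\big).$$
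Completing the square gives
$$f=ce^{-\Delta}\int_{-Z}^\infty\Lambda(s)\,ds\ge ce^{-\Delta}\Lambda(-\bar b-3).$$

Suppose $\Delta\ge1$. If $\sigma_0$ finishes with fewer plays of arm 1, then Lemma 7 applies with $k_2\ge2$. This has probability at most $N\Lambda(-\bar b)\le Cf$. If $\Delta\le1$, then Lemma 7 and (7) give
$$|g_1|\le C|h|e^{-(N-1)(h+\bar b)^2/2}\le Cf.$$
This proves (10).

*Step 3: protection at low levels.* Let $\epsilon>0$. On $E(N-3,2)$ with $u\in(-\epsilon,0)$ and $y\ge-Z$, the Gittins strategy plays arm 2 in the last round. Let $\beta$ play arm 1 instead. Then, exactly,
$$g^\beta=\frac c\Delta\int_0^\epsilon\Big(e^{-V(\Delta+s)^2/2}\,\Phi_2-e^{-V(\Delta-s)^2/2}\,\Phi_{N-3}\Big)ds.$$
Always $\Phi_{N-3}\le\Phi_2\le1$. For $h\le h_0$, log-concavity of $\Phi$ improves this to $\Phi_{N-3}\le e^{-\kappa\Delta}\Phi_2$ for some $\kappa>0$. So for $\epsilon\le\min\{\kappa/8,1/4\}$, with constants independent of $\epsilon$,
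$$g^\beta\ge c\epsilon f\quad(h\le h_0),\qquad g^\beta\ge-C\epsilon^2e^{-3\Delta^2/5}\quad(\text{all }h).$$
The gain is linear in $\epsilon$ and the loss is quadratic. By (9) and (10) I can fix $\epsilon$ so small that, for some $c'>0$,
$$g_2:=g^\beta/3+\epsilon^{3/2}g_1\ge c'f\qquad\text{for all }h\text{ and }\Delta.$$

*Step 4: the two-armed mixture.* Use $\beta$ with probability $1/3$ and $\sigma_0$ with probability $\epsilon^{3/2}$. With probability $1/2$ use $\sigma_\ell$, where $\ell$ is uniform on $[0,Y]$. Otherwise follow the Gittins strategy. Since $\sigma$ is shift invariant, the mixture has
$$g=g_2+\frac1{2Y}\int_0^Yg_1(h-\ell,\Delta)\,d\ell\ \ge\ c'f-\frac CY\int_{-\infty}^{\min\{h,h_0\}}f(s,\Delta)\,ds\ \ge\ \Big(c'-\frac CY\Big)f.$$
The last inequality again uses log-concavity. For large $Y$ we obtain $g>0$ everywhere, and $\liminf_{h\to\infty}g\ge g^{\pi^{(2)}}/8$.

*Step 5: adding the other arms.* Put $\ell_0=-Z-1$. The mixture agrees with the Gittins strategy if either first reward is below $\ell_0$. It also agrees from any time $t<N$ at which both Gittins means are below $\ell_0$.

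With $d$ arms, play each once. Let $i,j$ have the largest first rewards, and put $L_{ij}=\max_{k\ne i,j}X_{k,1}+\bar b+1$. Run the mixture on arms $i$ and $j$, translating rewards so that $L_{ij}$ becomes $\ell_0$. If both Gittins means fall below $L_{ij}$, continue with the $d$-armed Gittins strategy.

Before that time the $d$-armed Gittins strategy also plays only $i$ and $j$, and at that time the two strategies have equal counts. So their final counts differ exactly as in the two-armed problem. For any other pair the mixture would make no change. Since $L_{ij}$ is independent of arms $i$ and $j$, the regret saved is
$$\sum_{i<j:\ \mu_i\ne\mu_j}(\mu_i-\mu_j)^2\ \mathbb E\,g\big(\max\{\mu_i,\mu_j\}-L_{ij}+\ell_0,\ |\mu_i-\mu_j|\big).$$
This is positive for non-constant $\mu$. Finally take $\mu_1-\mu_2=N^{-1/2}$ and send the other means to $-\infty$. By Fatou's lemma and (1), the lower limit of the saving is at least a universal constant times $\sqrt N$. ∎

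## 5. Discussion

The index prices each arm against a known alternative. When two arms have been played almost equally often, this undervalues information near the horizon, and correcting the error need not cost anything on any instance. Several questions remain.

**Size of the improvement.** The constant in (1) produced by the proof is very small, and $n_0$ is very large. The construction is not meant as a practical algorithm. I do not know the largest saving that is possible without a loss elsewhere.

**Many close arms.** For $d\ge3$ the improvement is strict at every non-constant $\mu$, but I prove a saving of order $\sqrt n$ only when all but two arms are far behind. I expect the same order when all gaps are comparable to $n^{-1/2}$.

**Short horizons and ties.** Appendix A needs some condition on the horizon. For $n=d=2$, playing each arm once is beaten by playing a random arm and repeating it exactly when its reward is positive. I do not know whether $2d-1$ is the right threshold for every $d$, or whether the tie-breaking rule is needed.

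## References

- D. Berry. A Bernoulli two-armed bandit. *Ann. Math. Statist.*, 1972.
- D. Berry and B. Fristedt. *Bandit Problems*. Chapman and Hall, 1985.
- C. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 1951.
- R. Bradt, S. Johnson and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.*, 1956.
- H. Chernoff and S. Ray. A Bayes sequential sampling inspection plan. *Ann. Math. Statist.*, 1965.
- J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B*, 1979.
- G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.
- E. Kaufmann. On Bayesian index policies for sequential resource allocation. *Ann. Statist.*, 2018.
- K. Kawato and S. Sakaguchi. How much to experiment? Admissible sample sizes in test-and-roll experiments. arXiv:2605.02414, 2026.
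- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.
- T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*, 2016.
- J. Niño-Mora. Computing a classic index for finite-horizon bandits. *INFORMS J. Comput.*, 2011.
- H. Robbins and D. Siegmund. Sequential tests involving two populations. *J. Amer. Statist. Assoc.*, 1974.
- C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*, 1956.

## Appendix A. Admissibility of the Bayesian Strategy

Constants here may depend on $n$ and $d$. Call a strategy *regular* if it starts by playing each arm once, and let $x$ be the vector of first rewards. Under the flat prior $x$ is distributed as Lebesgue measure. Given $x$, the noises $\xi_{i,s}=X_{i,s}-\mu_i$ are independent standard Gaussians. Write $\mathbb E_x$ for this conditional expectation and put $W=\max_{i,\,s\le n}|\xi_{i,s}|$. Let $r^\pi$ be the sum of the gaps of the arms played after round $d$.

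The Bayesian strategy $\pi^*$ is regular and minimises $\mathbb E_x[r^\pi]$. To break ties, write $x_{(1)}\ge\dots\ge x_{(d)}$ for the order statistics, and put
$$k(x)=\#\{i:x_i\ge x_{(1)}-|x_{(1)}|/3\},\qquad v=\operatorname{sgn}(x_{(1)})\,(\mu_{(k(x))}-x_{(k(x))}).$$
Among optimal continuations, $\pi^*$ uses one that maximises $\mathbb E_x[vr^\pi]$. It is found by a second backward induction over the optimal actions. Abbreviate its regret to $R^*$ and put $r^*=r^{\pi^*}$.

**Theorem 8.** *If $n\ge2d-1$, then every strategy $\pi$ satisfies*
$$\int(R^*_\mu-R^\pi_\mu)^+d\mu\le\int(R^\pi_\mu-R^*_\mu)^+d\mu.$$
*Since regret is continuous in $\mu$, it follows that $\pi^*$ is admissible.*

The proof uses the method of Blyth (1951), with priors
$$w_k(\mu)=\exp\Big(-\sum_{j\ge k}|\mu_{(j)}|/L_j\Big),\qquad L_j\ge1,$$
so that $w_{d+1}=1$. Each $\log w_k$ is $d$-Lipschitz in the supremum norm. So after round $d$, the posterior mean of $\|\mu-\hat\mu\|_\infty$ is at most a constant $C_0$.

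Staying with the current empirical leader then costs at most $2nC_0$. One play of an arm that trails by $z$ costs at least $z-2C_0$. Hence that play loses at least $z-K$ in value, where $K=\lceil2(n+1)C_0\rceil$. Call a regular strategy *tame* if it never plays an arm trailing by more than $K$. The best regular strategy for each $w_k$ is tame, and tame strategies have $r^\pi\le n(K+2W)$.

Let $A_j(y,T)\ge0$ be the value lost under the flat prior by playing arm $j$ at empirical means $y$ and counts $T$. Let $p_\eta(x)$ be the probability given $x$ that $0<A_j((\hat\mu_{i,T_i})_i,T)<\eta$ for some $j$ and $T$.

**Lemma 9.** *The supremum $\omega(\eta)$ of $\int_Qp_\eta$ over axis-parallel unit cubes $Q$ tends to zero as $\eta\to0$.*

**Proof.** I claim that with $m$ rounds left, $A_j$ depends on $y$ only through the numbers $\max\{y_l-y_j,-mK\}$. This is clear for $m=1$. For $m\ge2$, let $P_i$ average over the outcome of one play of arm $i$. These operators commute, so exchanging two plays, as in Berry (1972), gives
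$$A_j=\max_{i:\,y_i\ge y_j-K}(P_iA_j-P_jA_i).$$
The restriction on $i$ is allowed by tameness. An arm at least $mK$ below $j$ is at least $(m-1)K$ below each such $i$, so the claim follows by induction.

Also, $A_j<1$ requires arm $j$ to trail by less than $K+1$. So for $\eta\le1$, the integer cubes fall into finitely many classes as far as the volume of $\{0<A_j<\eta\}$ is concerned. In each class the volume tends to zero. Finally, the law of $(\hat\mu_{i,T_i})_i-x$ does not depend on $x$, and Fubini's theorem gives the result. ∎

**Lemma 10.** *Fix $x$ and let $G=x_{(s)}-x_{(s+1)}$. Let $F$ be a function of $\mu_{(s+1)},\dots,\mu_{(d)}$. Let $F'$ be a function of $\mu_{(1)},\dots,\mu_{(s)}$, $r^*$ and $r^\pi$, with $\pi$ tame. If $|F|,|F'|\le Ce^{CW}$, then $|\operatorname{Cov}_x(F,F')|\le Ce^{-cG^2}$.*

**Proof.** When $4W+K<G$, the top $s$ arms of $x$ are the top $s$ arms of $\mu$, and no other arm is played again. Keeping $x$ fixed, recompute $F$ with the noise of these arms set to zero, and $F'$ with the remaining noise set to zero. The new variables are independent and obey the same bounds. They equal the old ones outside an event of probability $Ce^{-cG^2}$. Now apply Cauchy–Schwarz. ∎

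Put $D=r^*-r^\pi$ and $\mathcal E(w)=\sup_{\pi\text{ tame}}\int(\mathbb E_x[w(\mu)D])^+dx$. Note that $\mathcal E(1)=0$.

**Lemma 11.** *For fixed $L_{k+1},\dots,L_d$ we have $\limsup_{L_k\to\infty}\mathcal E(w_k)\le\mathcal E(w_{k+1})$.*

**Proof.** Write $L=L_k$ and $\Gamma=x_{(1)}-x_{(k)}$. Then $w_k(\mu)=w_k(x)Fe^{-u/L}$, where $F=w_{k+1}(\mu)/w_{k+1}(x)$ and $u=|\mu_{(k)}|-|x_{(k)}|$.

Let $\psi=L(e^{-u/L}-1)$, which satisfies $|\psi|\le We^W$, and let $\bar\psi=\mathbb E_x[F\psi]/\mathbb E_x[F]$. Then
$$w_k(\mu)=\lambda w_{k+1}(\mu)+L^{-1}w_k(x)F(\psi-\bar\psi),\qquad\lambda=\frac{\mathbb E_x[w_k(\mu)]}{\mathbb E_x[w_{k+1}(\mu)]}\in(0,1].$$
The variable $F(\psi-\bar\psi)$ has mean zero. If $k>1$, some $s<k$ has $x_{(s)}-x_{(s+1)}\ge\Gamma/d$, and Lemma 10 gives
$$(\mathbb E_x[w_kD])^+\le(\mathbb E_x[w_{k+1}D])^++CL^{-1}w_k(x)e^{-c\Gamma^2}. \tag{11}$$
For $k=1$ we have $\Gamma=0$, and (11) is immediate. Fix $M$ and define
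$$\Omega=\{x:\ \Gamma\le M,\ \ |x_{(k)}|>\sqrt L,\ \ |x_{(j)}|\le\sqrt L/2\text{ for }j>k\}.$$
Integrating in ordered coordinates shows that the last term of (11) has vanishing integral outside $\Omega$, as first $L\to\infty$ and then $M\to\infty$.

On $\Omega$, for large $L$, we have $k(x)=k$, and $u=v$ unless $W>\sqrt L$. If $k<d$, then $x_{(k)}-x_{(k+1)}\ge\sqrt L/2$. If $k=d$, then $F=1$. Lemma 10 and Taylor's theorem give
$$\mathbb E_x[w_kD]\le w_k(x)\,\mathbb E_x[F]\big(-a-L^{-1}\mathbb E_x[vD]+CL^{-2}\big),$$
where $a=-\mathbb E_x[D]$ is the expected sum of the losses $A_j$ incurred by $\pi$.

Let $\pi'$ follow $\pi$ until it would take a suboptimal action, and play optimally from then on. The two differ with probability at most $a/\eta+p_\eta(x)$. By the tie-breaking rule and Cauchy–Schwarz,
$$-\mathbb E_x[vD]\le\mathbb E_x[v(r^\pi-r^{\pi'})]\le C\sqrt{a/\eta+p_\eta(x)}.$$
Maximising over $a$ gives, for $\eta\le1$,
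$$\mathbb E_x[w_kD]\le Cw_k(x)\Big(\frac1{\eta L^2}+\frac{\sqrt{p_\eta(x)}}L\Big).$$
The weight $w_k$ varies by a bounded factor on unit cubes. Its integral over $\{\Gamma\le M+2\}$ is at most $C'L$, where $C'$ depends on $M$ and $L_{k+1},\dots,L_d$. So $\Omega$ contributes at most $CC'(1/(\eta L)+\sqrt{\omega(\eta)})$. Let $L\to\infty$, then $\eta\to0$, then $M\to\infty$. ∎

**Proof of Theorem 8.** Suppose first that $\pi$ plays every arm almost surely. By drawing the first rewards early and storing them, I may take $\pi$ to be regular. Use Lemma 11 to choose $L_d,\dots,L_1\ge1/\epsilon$ in turn so that $\mathcal E(w_1)\le\epsilon$. The prior $w_1$ decays exponentially, and its best regular strategy is tame. Hence
$$\int w_1(\mu)(R^*_\mu-R^\pi_\mu)\,d\mu\le\epsilon.$$
Since $w_1\le1$ and $w_1\to1$ as $\epsilon\to0$, Fatou's lemma gives the claim.

Otherwise let $q_j=\mathbb P_\mu(T_j(n)=0)$, which is continuous and does not depend on $\mu_j$. Put $q=\sup_{j,\mu}q_j>0$. Counting plays gives
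$$\mathbb E[T_j(n)]\le(n-d+1)(1-q_j)+(d-1)q.$$
Because $n-d+1>d-1$, there are an arm $j$, an $\epsilon>0$ and a bounded open set of values of the other means on which $\mathbb E[T_j(n)]\le n-d+1-\epsilon$. On that set, for large $\mu_j$,
$$R^\pi_\mu\ge(d-1+\epsilon)\mu_j-C,\qquad R^*_\mu\le(d-1)\mu_j+C,$$
where the second bound follows from tameness. The right side of the claimed inequality is then infinite. ∎

## Appendix B. Proof of Lemma 4

Take $\mu=0$. For $T\le3\delta n$ and $k\ge n/4$, (2) gives
$$b(T,k)\ge\beta_T:=\sqrt{\log(c_0n/(4T))/T}.$$
For small $\delta$ this is at least $40/\sqrt n$, which is part 1.

*Getting started.* The Gaussian maximal inequality on dyadic blocks gives
$$\mathbb P(\exists T\le3\delta n:\hat\mu_{i,T}\le-\beta_T/2)\le\sum_{j\ge0}(12\delta2^{-j}/c_0)^{1/16}\le1/20$$
for small $\delta$. Outside this event, the index of arm $i$ is at least $20/\sqrt n$ while $T_i\le\delta n$ and $t\le n/2$. By Theorem 1 and Chebyshev's inequality, its index at count $\lceil n/8\rceil$ is below $20/\sqrt n$ with probability at least $19/20$.

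Let $\tau$ be the first time at which both counts are at least $\delta n$. The last two facts give $\tau\le n/4$ with probability at least $4/5$. Doob's inequality gives $\max_t|S_t|\le\sqrt n$ with probability at least $3/4$. By symmetry, with probability at least $1/4$,
$$\tau\le n/4,\qquad|S_\tau|\le\sqrt n,\qquad T_2(\tau)=\lceil\delta n\rceil.$$

*Steering.* After $\tau$, each step of $S$ has variance in $[\delta^2,1]$. Fix $K\ge4$ and let $k$ be large. Consider a straight line that starts at the current value of $S$ and moves by at most $K\sqrt k$ in $k$ rounds. I claim that $S$ stays within $\sqrt k/K$ of the line with probability at least some $\kappa(K)>0$.

Split the rounds into $J$ nearly equal blocks. Define a new law by adding, in each block, the constant drift that aims at the line's position at the end of that block. Under this law the distance to the line is at most twice the largest fluctuation of the martingale part within a block. So the event fails with probability at most $2Je^{-J/(16K^2)}$, which is below $1/2$ for a suitable $J=J(K)$. The drift per round has second moment $O((K^2+J)/k)$. Thus the relative entropy $H$ of the new law with respect to $\mathbb P_0$ is $O((K^2+J)/\delta^2)$. By data processing, the event has $\mathbb P_0$-probability at least $e^{-2H}/4$.

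By (4), the Gittins strategy plays arm 1 when $S>\sqrt n$ and arm 2 when $S<-\sqrt n$. So steering $S$ also steers the counts.

*Reaching $\mathcal A$.* From time $\tau$, move to $2\sqrt n$ in $\lfloor\delta n/3\rfloor$ rounds. Hold there until time $t_A-\lfloor\delta n/3\rfloor$, and then move to $3\delta\sqrt n/2$. Three applications of the claim, with $K$ depending only on $\delta$, give part 2.

*Reaching $\mathcal B$.* Let $j_0$ be the largest integer with $2^{j_0}m\le\eta_0n/2$. From time $\tau$, follow this route.

1. Move to $2\sqrt n$ in $\lfloor\eta_0n/4\rfloor$ rounds, and hold until $T_1=\lceil(1/2+\eta_0)n\rceil$.
2. Move to $-2\sqrt n$ in $\lfloor\eta_0n/4\rfloor$ rounds, and hold until time $t_B-(2^{j_0}-1)m$.
3. For $j=j_0-1,\dots,0$, use $2^jm$ rounds to move to within $\sqrt{2^jm}$ of zero.

Arm 1 is played at most $3\eta_0n/4$ times in the last two stages, so the route ends in $\mathcal B$. It has $O(\log(1/\varepsilon))$ segments, and one value of $K$ depending only on $\eta_0$ serves for all of them. This gives part 3. ∎

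## Appendix C. Proof of Lemma 5

Fix a history in $\mathcal B$, and let $\eta=(T_1-T_2)/t_B$ at time $t_B$. For small $\varepsilon$ and large $n$ we have $\eta\in[2\eta_0,5\eta_0]$ and $\varepsilon,m^{-1/2}\le\eta^3$. All constants below are independent of $\eta$.

Put $Y_j=2S_{t_B+j}/\sqrt m$ and $u_j=j/m$, and write $a_j$ for the corresponding action. By Lemma 3, under $\mathbb P_0$ and any continuation,
$$Y_{j+1}=Y_j+s_j\zeta_j/\sqrt m,\qquad s_j=1-\eta a_j+O(\eta^3),\qquad|Y_0|\le2,$$
where the $\zeta_j$ are independent standard Gaussians. With $\zeta$ another standard Gaussian, define
$$v(y,u)=\int_0^{1-u}\mathbb E|y+\sqrt r\,\zeta|\,dr,\qquad q(y,u)=\mathbb E|y+\sqrt{1-u}\,\zeta|-|y|.$$
Then $v_{yy}=2q$ and $v_u=-q-|y|$. The function $q$ takes values in $[0,1]$, is 1-Lipschitz in $y$ and is $\frac12$-Hölder in $u$. Also $q(0,u)=\sqrt{2(1-u)/\pi}$.

Write $q_j=q(Y_j,u_j)$. By Taylor's theorem, the conditional mean increment of $v(Y_j,u_j)$ is
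$$\big((s_j^2-1)q_j-|Y_j|\big)/m+O(m^{-3/2}).$$
Summing and using $v(\cdot,1)=0$ gives
$$\frac1m\mathbb E\sum_{j<m}a_jY_j=v(Y_0,0)+\frac1m\mathbb E\sum_{j<m}\Big(F(Y_j,u_j)-2\big(a_j(Y_j-2\eta q_j)\big)^-\Big)+O(\eta^3), \tag{12}$$
where $F=|y-2\eta q|-|y|+\eta^2q$ and $x^-=\max\{-x,0\}$.

From now on $Y$ denotes the Gittins path. The new continuation has path $Y'$, is driven by the same $\zeta_j$, and plays
$$a_j'=\operatorname{sgn}\big(Y_j'-2\eta q(Y_j',u_j)\big).$$
Its negative-part term in (12) is zero. I will show that this term costs the Gittins strategy at least $c\eta^2$, while the two $F$ terms differ by $O(\eta^{9/4})$.

*Occupation times.* Let $\psi''$ be a tent of height one on an interval of length $w\ge\eta/20$, with $\psi=0$ to its left. For $k\le m$, Taylor's theorem gives
$$\mathbb E\psi(Y_k)-\psi(Y_0)=\frac1{2m}\mathbb E\sum_{j<k}s_j^2\psi''(Y_j)+O(\eta^2). \tag{13}$$
Since $\psi$ is $(w/2)$-Lipschitz, the expected number of visits to any interval of length $w$ is $O(mw)$. The same bound holds for future visits given the past. So the number of visits has second moment $O(m^2w^2)$.

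*The cost to the Gittins strategy.* Place the tent on $[1.45\eta,1.5\eta]$ and take $k=\lfloor m/20\rfloor$. Then $\psi(y)=(\eta/40)(y^++O(\eta))$. Also $Y_k$ is within $O(\eta)$ in $L^2$ of $Y_0+\sum_{j<k}\zeta_j/\sqrt m$. Because $|Y_0|\le2$, the left side of (13) is at least $c\eta$ for small $\eta$. Hence $Y$ visits this interval at least $c\eta m$ times in expectation before time $k$.

By (4), the Gittins threshold on the scale of $Y$ is at most $\sqrt2\,\eta+O(\eta^3)$, so $a_j=1$ at each such visit. At the same visits,
$$2q_j\ge2\sqrt{1.9/\pi}-3\eta>1.55,$$
and so $a_j(Y_j-2\eta q_j)\le-\eta/20$. The total cost in (12) is therefore at least $c\eta^2$.

*The $F$ terms.* Let $D=\max_j|Y_j-Y_j'|$ and $w=\eta^{5/6}$. The steps of $Y-Y'$ are conditionally centred Gaussians with variance $O(\eta^2/m)$, so
$$\mathbb P(D>w)\le2e^{-cw^2/\eta^2}=O(\eta^3).$$
Let $\rho$ be the fraction of times at which $|Y_j|\le2w$. The occupation bound gives $\|\rho\|_2=O(w)$.

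Both continuations play the sign of their position outside $[-2\eta,2\eta]$. So on $\{D\le w\}$ they disagree at most $\rho m$ times. Doob's inequality gives
$$\mathbb E[D^2]\le C\eta^2\,\mathbb E[\rho]+O(\eta^5)=O(\eta^2w).$$
The function $F$ is bounded and $O(1)$-Lipschitz in $y$. It is $O(\eta)$-Lipschitz on each side of $[-2\eta,2\eta]$. Therefore
$$\frac1m\mathbb E\sum_{j<m}|F(Y_j',u_j)-F(Y_j,u_j)|\le C\,\mathbb E[D(\eta+\rho)]+O(\eta^3)=O(\eta w^{3/2})=O(\eta^{9/4}).$$

By (12), the new continuation increases $m^{-1}\mathbb E\sum_ja_jY_j$ by at least $c\eta^2-C\eta^{9/4}$. Fixing a sufficiently small $\eta_0$ and multiplying by $m^{3/2}/2$ completes the proof. ∎
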